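# An $O(n^2\log n)$ Total Time Algorithm for Büchi Games under Edge Insertions of One Player

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Büchi game with $n$ vertices can be solved in $O(n^2)$ time. If the edges of one player arrive one by one, and the winning set is required after each arrival, the best known total time is $O(n\cdot m)$ for $m$ edges. This is cubic on dense graphs. We give a deterministic algorithm with total time $O(n^2\log n)$, which is optimal on dense graphs up to the logarithm. For parity games with a fixed number $d$ of priorities the total time is $O(n^2\log^{\lceil d/2\rceil}n)$. Winning strategies for both players are maintained within the same bounds. The insertions may be mixed with deletions of the other player's edges, each at an additional amortized cost of $O(n\log^{\lceil d/2\rceil}n)$. For Büchi games in which these deletions remove a given set of edges in uniformly random order, we maintain the winning sets in total time $O(n^2\log^2 n)$, correctly with high probability.

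## 1 Introduction

In an *alternating game*, two players move a token forever through a directed graph with $n$ vertices and $m$ edges. The owner of the current vertex chooses the next edge. In a *Büchi game*, player 1 wins if the token returns to a given set of vertices infinitely often. In a *parity game*, each vertex has one of $d$ priorities, and player 1 wins if the least priority that occurs infinitely often is even. Büchi games are the case $d=2$, and every game with an $\omega$-regular objective reduces to a parity game. The algorithmic task is to determine the winner from every vertex.

In verification and synthesis the graph is often built in steps. A designer gives the system more options until a specification becomes realizable, or adds behaviors of the environment until it fails. In both cases every step helps the same player. One would like to know the winners after every step, for about the price of solving the final game.

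Chatterjee and Henzinger [4] reduced the time for a single Büchi game from $\widetilde O(n\cdot m)$ to $O(n^2)$ with a hierarchical graph decomposition. They also gave the first dynamic algorithms, with total time $O(n\cdot m)$ for a sequence of insertions, or a sequence of deletions, of player-1 edges. These algorithms use a different method, the lifting of progress measures [11], and do not share the static speedup. To our knowledge no polynomial improvement of the dynamic bound has been published.

For parity games with fixed $d$, the dynamic argument of [4] gives $\widetilde O(n\cdot m)$ total time when combined with the succinct progress measures of Jurdziński and Lazić [12]. Other dynamic work concerns graphs of bounded treewidth [3] and incremental solvers for abstractions of control systems [14]. Among static algorithms for three priorities, there is an $O(n^{5/2})$ bound [5], and a preprint announces $O(n^2)$ [15]. Polynomial algorithms for arbitrarily many priorities have recently appeared, with large exponents; see [7].

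**Our contributions.** We show that, for a fixed number of priorities, a whole sequence of insertions can be processed in near-quadratic time.

1. We maintain the winning sets of a Büchi game under insertions of one player's edges in total time $O(n^2\log n)$. The player may be either of the two. The algorithm is deterministic, and updates may depend on its earlier answers. Over $\Omega(n^2)$ insertions the amortized time is $O(\log n)$, compared with $O(n)$ in [4].
2. For parity games with a fixed number $d$ of priorities, the same algorithm takes total time $O(n^2\log^{\lceil d/2\rceil}n)$. For $d=o(\log n)$ it takes $n^{2+o(1)}$.
3. If the sequence also contains $q$ deletions of the other player's edges, the time for fixed $d$ is $O(n(n+q)\log^{\lceil d/2\rceil}n)$. For decremental Büchi games this improves on $O(n\cdot m)$ whenever $(n+q)\log n=o(m)$.
4. For Büchi games in which the deletions remove a given set of edges in uniformly random order, the total time is $O(n^2\log^2n)$ for every $q$. All winning sets are then correct with high probability.

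In items 1–3 we also maintain a memoryless winning strategy for each player. Near-quadratic bounds under one player's insertions follow for every fixed $\omega$-regular objective, and for almost-sure Büchi objectives in stochastic games and Markov decision processes.

Two questions are not settled here. We do not improve the static $O(n^2)$ bound on sparse graphs. Our bound also remains cubic for $\Theta(n^2)$ deletions in worst-case order.

**Technical contribution.** A lifting algorithm gives each vertex a label that only grows, and examines the incident edges whenever the label changes. We arrange the labels in nested intervals and give each interval a *capacity*. Every game has a progress measure that respects all the capacities.

Once the choice of an edge is separated from the effect of a priority, every edge of *either* player gives a non-strict inequality between two labels. Suppose that many inequalities bound one label from below, and that more of the bounding labels have reached its interval than the interval can hold. Then that label must lie beyond the interval, and we raise it without further work. This limits the work spent on edges whose labels are close. Edges whose labels are far apart need not be examined for a long time.

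The ordered tree that we use is that of [12], with capacities added. Counting nearby neighbors at each scale is the idea of Bender, Fineman, Gilbert and Tarjan [2], who obtain $O(n^2\log n)$ for incremental cycle detection. That problem is a one-player case of ours. Delayed edge scans are also used for dynamic shortest paths [13]. The principle that high degree forces a large set underlies the hierarchical decomposition of [9, 4]. What we add is one counting rule that is valid for the edges of both players and for any number of priorities, and that remains valid as the game changes.

Section 2 gives the definitions. Section 3 contains the algorithm and the main theorem. Section 4 treats other objectives and updates, and Section 5 treats deletions in random order.

## 2 Definitions

**Game graphs.** A *game graph* is a directed graph $(V,E)$ with a partition $(V_1,V_2)$ of its $n$ vertices. Player $i$ owns the vertices of $V_i$ and the edges leaving them. Self-loops are allowed and parallel edges are not. The set $\mathsf{Out}(v)$ of successors of $v$ is nonempty at all times.

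*Plays and strategies.* A *play* is an infinite path. A *strategy* for a player chooses a successor for each finite path that ends at one of that player's vertices. It is *memoryless* if the choice depends only on the last vertex.

*Objectives and winning sets.* A *parity game* has a priority function $p:V\to\{0,\dots,d-1\}$, where we may assume $2\le d\le n+1$. Player 1 wins a play if the least priority occurring infinitely often is even. Otherwise player 2 wins. A Büchi game with Büchi set $B$ has priority 0 on $B$ and 1 elsewhere. A player's *winning set* consists of the vertices from which some strategy of that player wins all plays consistent with it.

THEOREM 2.1. ([8]) *The two winning sets of a parity game partition $V$. Each player has a memoryless strategy that wins from that player's entire winning set.*

*Update sequences.* Fix one player, the *attacker*, and call the other the *defender*. A *monotone update sequence* consists of insertions of attacker edges and deletions of defender edges. Both kinds of update can only shrink the defender's winning set. We write $q$ for the number of deletions and $m$ for the number of edges that are ever present, so $q\le m\le n^2$.

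Updates arrive online. After each one, the algorithm must be able to report the winner of any vertex in constant time. We use a RAM whose words can address the memory, and $\log$ denotes the binary logarithm.

*Progress measures.* If the defender is player 2, add one to every priority. From now on, therefore, the defender wins when the least priority occurring infinitely often is even. All priorities lie in $\{0,\dots,2h\}$, where $h=\lceil d/2\rceil$. Tuples are ordered lexicographically, and $r|_i$ denotes the first $i$ entries of a tuple $r$.

THEOREM 2.2. ([11]) *Let $W$ be the defender's winning set. There is a map $\rho:W\to\mathbb N^h$ with the following property. Call an edge $(v,w)$ with $v\in W$* progressive *if $w\in W$ and $\rho(v)|_i\ge\rho(w)|_i$ for $i=\lceil p(v)/2\rceil$, with strict inequality when $p(v)$ is odd. Then every defender vertex in $W$ has a progressive edge, and all edges leaving attacker vertices in $W$ are progressive.*

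## 3 Dynamic Algorithms for Büchi and Parity Games

**3.1 Classical algorithm.** The dynamic algorithm of [4] stores a lower bound on a progress measure. It raises the label of a vertex whenever the condition at that vertex is violated, and declares the vertex lost for the defender when the label overflows. A monotone update leaves the stored labels valid as lower bounds, so the computation resumes where it stopped.

In a Büchi game each label changes $O(n)$ times, and each change scans the incident edges. This gives $O(n\cdot m)$ total time. There are only $O(n^2)$ label changes, so it is the edge scans that we must avoid.

**3.2 Labels with capacities.** For integers $k,j\ge0$, define an ordered tree $T(k,j)$ whose root has *capacity* $2^k$.

- $T(k,0)$ is a single leaf.
- For $j\ge1$, the root of $T(0,j)$ has one subtree, $T(0,j-1)$, called its middle subtree.
- For $k,j\ge1$, the root of $T(k,j)$ has a left subtree $T(k-1,j)$, a middle subtree $T(k,j-1)$, and a right subtree $T(k-1,j)$.

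For $0\le i\le j$ we partition the leaves into intervals called *$i$-blocks*. There is one $0$-block. For $i\ge1$, the $i$-blocks are the $i$-blocks of the left and right subtrees, if present, together with the $(i-1)$-blocks of the middle subtree. By induction, the $(i+1)$-blocks refine the $i$-blocks.

LEMMA 3.1. *The sum $C(k,j)$ of the capacities of all nodes of $T(k,j)$ is at most $2^{k+1}\binom{k+j+1}{j}$.*

*Proof.* Put $f(k,j)=1+C(k,j)/2^k$. Then $f(k,0)=2$ and $f(0,j)=j+2$. For $k,j\ge1$ we have
$$C(k,j)=2^k+2C(k-1,j)+C(k,j-1),$$
and hence $f(k,j)=f(k-1,j)+f(k,j-1)$. Pascal's identity gives $f(k,j)\le2\binom{k+j+1}{j}$ by induction. ∎

The next lemma is the tree coding of [12], with weights recorded.

LEMMA 3.2. *Let $S\subseteq\mathbb N^j$ have positive integer weights of total at most $2^k$. There is a strictly increasing map $\varphi$ from $S$ to the leaves of $T(k,j)$ such that:*

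1. *for $0\le i\le j$, two tuples agree in their first $i$ entries exactly when their images lie in the same $i$-block; and*
2. *the total weight mapped into the subtree of any node is at most the capacity of that node.*

*Proof.* We use induction on $k+j$. If $S$ is empty there is nothing to prove. If $k=0$ or $j=0$, then $S$ has one element, which we map to the only leaf.

Otherwise let $z$ be a weighted median of the first entries. The tuples with first entry below $z$ have total weight at most $2^{k-1}$, and so do those with first entry above $z$. Map these two sets recursively into the left and right subtrees. Remove the first entry from the remaining tuples and map them recursively into the middle subtree.

The resulting map is strictly increasing. Property 2 holds at the root by assumption, and elsewhere by induction. Property 1 is trivial for $i=0$. For $i\ge1$, tuples sent to different subtrees differ in their first entry and lie in different $i$-blocks. For tuples sent to the same subtree, property 1 follows by induction. ∎

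**Notations.** Fix $k$ and let $T=T(k,h)$ and $C=C(k,h)$. Number the leaves of $T$ from left to right by $1,\dots,K$. The *labels* are these numbers together with $\top=K+1$. A label is *finite* if it is less than $\top$.

A node $I$ of $T$ has capacity $\mathrm{cap}(I)$, and its leaves form an interval $[\mathrm{first}(I),\mathrm{last}(I)]$. We write $\ell\in I$ if the label $\ell$ is in this interval.

For a finite label $\ell$ define

- $\mathrm{next}_{2i}(\ell)$ as the first label of the $i$-block containing $\ell$, for $0\le i\le h$;
- $\mathrm{next}_{2i-1}(\ell)$ as the first label after the $i$-block containing $\ell$, for $1\le i\le h$.

The second value may be $\top$. All these functions map $\top$ to $\top$, and all are nondecreasing.

Each vertex $v$ has two *items*, $v^{\rm in}$ and $v^{\rm out}$. The item $v^{\rm out}$ records the choice of a successor. The item $v^{\rm in}$ also accounts for the priority of $v$. Each edge $e=(v,w)$ has a *lower item* and an *upper item*:

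| Owner of $e$ | Lower item | Upper item |
|---|---|---|
| attacker | $w^{\rm in}$ | $v^{\rm out}$ |
| defender | $v^{\rm out}$ | $w^{\rm in}$ |

The two items of an edge are distinct, even for a self-loop. Distinct edges with the same upper item have distinct lower items.

LEMMA 3.3. *Give the $2n$ items of a game positive integer weights of total at most $2^k$. There is a labeling $\lambda^*$ of the items such that:*

1. *$\lambda^*(v^{\rm in})$ is finite for every $v$ in the defender's winning set;*
2. *$\lambda^*(v^{\rm out})$ equals the minimum of $\lambda^*(w^{\rm in})$ over $w\in\mathsf{Out}(v)$ at defender vertices, and the maximum at attacker vertices;*
3. *$\lambda^*(v^{\rm in})\ge\mathrm{next}_{p(v)}(\lambda^*(v^{\rm out}))$ for every $v$; and*
4. *for every node $I$, the items with label in $I$ have total weight at most $\mathrm{cap}(I)$.*

*In particular, $\lambda^*(a)\le\lambda^*(b)$ for every edge with lower item $a$ and upper item $b$.*

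*Proof.* Take $\rho$ and $W$ from Theorem 2.2, and put $\rho(v)=\infty$ outside $W$. Define $\mu(v^{\rm in})=\rho(v)$. Define $\mu(v^{\rm out})$ as the minimum of $\rho$ over $\mathsf{Out}(v)$ at defender vertices, and as the maximum at attacker vertices.

Let $v\in W$ and $i=\lceil p(v)/2\rceil$. For either owner there is a progressive edge $(v,w)$ with $\mu(v^{\rm out})\le\rho(w)$. Thus $\mu(v^{\rm out})\ne\infty$ and
$$\mu(v^{\rm in})|_i\ \ge\ \mu(v^{\rm out})|_i,\tag{3.1}$$
strictly if $p(v)$ is odd.

Let $S$ be the set of tuples that occur as values of $\mu$. Give each tuple the total weight of the items with that value. Take $\varphi$ from Lemma 3.2, put $\varphi(\infty)=\top$, and let $\lambda^*=\varphi\circ\mu$.

Properties 1 and 4 are immediate. Property 2 holds because $\varphi$ is increasing. Property 3 is trivial outside $W$. For $v\in W$, inequality (3.1) and Lemma 3.2 show that the $i$-block of $\lambda^*(v^{\rm in})$ is not earlier than that of $\lambda^*(v^{\rm out})$, and is later if $p(v)$ is odd. This is property 3. The last assertion follows from property 2. ∎

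The labeling $\lambda^*$ is used only in the analysis. It need not change monotonically as the game is updated.

**3.3 New algorithm.** We first assume that $k$ satisfies $2^k\ge 2n+q$. The algorithm stores the following data.

- Each item $a$ has a label $\lambda(a)$, initially 1.
- Each edge $e$ has an *alarm* $t(e)$, initially 1. The edge is *due* if the label of its lower item is at least $t(e)$.
- A defender edge may be *marked*. Initially none is.
- Each pair of an item $b$ and a node $I$ has a counter $c(b,I)$, initially 0.

To *raise* an item is to increase its label and to unmark all edges of which it is the upper item.

**The algorithm** CAPLIFT. Apply the following rules, one at a time, until none applies.

1. *Inspection.* Take a due edge $e$, with lower item $a$ and upper item $b$.

   (a) If $\lambda(b)<\lambda(a)$, raise $b$ to $\lambda(a)$.

   (b) If $\lambda(b)=\top$, set $t(e):=\infty$ and end the inspection.

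   (c) Let $I$ be the lowest node containing both $\lambda(a)$ and $\lambda(b)$. If the two labels are equal, set $t(e):=\lambda(a)+1$, and mark $e$ if it is a defender edge. Otherwise set $t(e):=\mathrm{first}(J)$, where $J$ is the child of $I$ containing $\lambda(b)$.

   (d) Increase $c(b,I)$ by one. If now $c(b,I)>2\,\mathrm{cap}(I)$, raise $b$ to $\mathrm{last}(I)+1$.

2. *Priority.* If $\lambda(v^{\rm in})<\mathrm{next}_{p(v)}(\lambda(v^{\rm out}))$, raise $v^{\rm in}$ to that value.

3. *No support.* If no edge is due, and $v$ is a defender vertex with $\lambda(v^{\rm out})<\top$ and no marked outgoing edge, raise $v^{\rm out}$ by one.

To insert an attacker edge, add it with alarm 1. To delete a defender edge, remove it and its mark, leaving all counters unchanged. After either update, resume applying the rules. When none applies, report $v$ as winning for the defender exactly if $\lambda(v^{\rm in})<\top$.

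**Correctness.** We first show that the alarms never let a relevant edge go unnoticed. We then prove that each of the two reported sets is won by the right player. Termination follows from the running time analysis.

LEMMA 3.4. *Between applications of the rules, the following hold for every edge $e$ with lower item $a$ and upper item $b$.*

1. *If $e$ is not due, then $\lambda(a)\le\lambda(b)$.*
2. *A defender edge is marked exactly when it is not due and $\lambda(a)=\lambda(b)<\top$.*
3. *If Rule 3 applies to $v$, then $\lambda(v^{\rm out})<\lambda(w^{\rm in})$ for all $w\in\mathsf{Out}(v)$.*
4. *A defender edge always satisfies $\lambda(a)\le\lambda(b)$.*

*Proof.* Suppose that $e$ is not due. Then it has been inspected. Let $\ell$ be the label of $b$ after step (a) of its last inspection. If $\ell=\top$, then $\lambda(b)=\top$. Otherwise
$$\lambda(a)<t(e)\le\ell+1\le\lambda(b)+1.\tag{3.2}$$
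Assertion 1 follows in both cases.

If in addition $\lambda(a)=\lambda(b)<\top$, then both weak inequalities in (3.2) are equalities. The first equality means that the labels were equal in step (c), so a defender edge was marked there. The second means that $b$ has not been raised since, so the mark is still present.

Conversely, let $e$ be marked. When the mark was placed, $\lambda(a)=\lambda(b)<\top$ and $t(e)=\lambda(a)+1$. The item $b$ has not been raised since. The item $a$ is $v^{\rm out}$ for a defender vertex $v$. Such an item is not the upper item of any edge, so only Rule 3 can raise it, and the mark prevents this. Assertion 2 follows.

When Rule 3 applies to $v$, its outgoing edges are neither due nor marked. Assertions 1 and 2 then give assertion 3. Assertion 4 holds initially, and no defender edge is inserted later. The lower item of a defender edge is raised only by Rule 3, which preserves the inequality by assertion 3. ∎

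LEMMA 3.5. *When no rule applies, the defender wins from every $v$ with $\lambda(v^{\rm in})<\top$ by following marked edges.*

*Proof.* Let $\lambda(v^{\rm in})<\top$. Since Rule 2 does not apply, $\lambda(v^{\rm out})<\top$. If $v$ is a defender vertex, it has a marked edge because Rule 3 does not apply.

By Lemma 3.4, $\lambda(w^{\rm in})\le\lambda(v^{\rm out})$ holds for every marked edge $(v,w)$ and for every attacker edge $(v,w)$. Hence every step $(v,w)$ of a play consistent with the marks satisfies
$$\top>\lambda(v^{\rm in})\ge\mathrm{next}_{p(v)}(\lambda(w^{\rm in})).\tag{3.3}$$
In particular, the play stays among vertices with finite labels.

Suppose that the least priority occurring infinitely often is $2i-1$. From some point on, all priorities are at least $2i-1$. For each such priority $r$, the label $\mathrm{next}_r(\ell)$ is at least the first label of the $i$-block of $\ell$, because the blocks are nested. For $r=2i-1$ it lies beyond that block. By (3.3), the $i$-block of the current label eventually never moves right, and it moves left infinitely often. This is impossible. ∎

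LEMMA 3.6. *Let $G'$ be the game after some number of updates, possibly zero. When these updates have been processed, $\lambda(v^{\rm in})<\top$ for every $v$ in the defender's winning set of $G'$.*

*Proof.* Give each item $b$ weight one plus the number of edges deleted so far that have upper item $b$. The total weight is at most $2n+q\le2^k$. Let $\lambda^*$ be the labeling that Lemma 3.3 gives for $G'$ and these weights.

We show that $\lambda\le\lambda^*$ holds throughout the run up to the present, including while the earlier games were processed. The lemma then follows from property 1 of $\lambda^*$. We use two facts about monotone sequences. Every attacker edge of an earlier game is in $G'$, and every defender edge of $G'$ is in all earlier games.

The inequality holds initially. Assume that it holds just before some raise. There are four cases.

*Step 1(a).* By Lemma 3.4(4), the inspected edge belongs to the attacker, so it is in $G'$. The new label of $b$ is $\lambda(a)\le\lambda^*(a)\le\lambda^*(b)$.

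*Step 1(d).* We first show that one edge contributes at most twice to $c(b,I)$. Let $a$ be its lower item. If $I$ is a leaf, the alarm ensures that $\lambda(a)$ has left $I$ by the next inspection. If $I$ is not a leaf, then at each contribution $\lambda(a)$ lies in an earlier child of $I$ than $\lambda(b)$. The alarm ensures that $\lambda(a)$ reaches a later child before the next contribution. Since $I$ has at most three children, there are at most two contributions.

At the raise, therefore, more than $\mathrm{cap}(I)$ distinct edges with upper item $b$ have contributed. Their lower items are distinct, differ from $b$, and have labels at least $\mathrm{first}(I)$.

Suppose that $\lambda^*(b)\le\mathrm{last}(I)$. Then $\lambda^*(b)\in I$, since $\lambda^*(b)\ge\lambda(b)$ and $\lambda(b)\in I$. If a contributing edge is in $G'$, its lower item $a$ satisfies
$$\mathrm{first}(I)\le\lambda(a)\le\lambda^*(a)\le\lambda^*(b)\le\mathrm{last}(I).$$
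If a contributing edge is not in $G'$, it has been deleted and adds one to the weight of $b$. Each contributing edge thus accounts for a separate unit of weight that $\lambda^*$ places in $I$. This contradicts property 4. Hence $\lambda^*(b)\ge\mathrm{last}(I)+1$, which is the new label.

*Rule 2.* The new label is $\mathrm{next}_{p(v)}(\lambda(v^{\rm out}))\le\mathrm{next}_{p(v)}(\lambda^*(v^{\rm out}))\le\lambda^*(v^{\rm in})$.

*Rule 3.* Choose an edge $(v,w)$ of $G'$ with $\lambda^*(v^{\rm out})=\lambda^*(w^{\rm in})$. It is a defender edge, so it is present at the time of the raise. By Lemma 3.4(3), the new label is at most $\lambda(w^{\rm in})\le\lambda^*(w^{\rm in})=\lambda^*(v^{\rm out})$. ∎

**Running time analysis.** Inspections are charged to the counters.

LEMMA 3.7. *The total time of* CAPLIFT, *including initialization and all updates, is $O(n\cdot C)$.*

*Proof.* Each edge has at most one inspection that ends in step (b). Every other inspection increases a counter $c(b,I)$ with $\lambda(b)\in I$. Once this counter exceeds $2\,\mathrm{cap}(I)$, the label of $b$ leaves $I$ for good. The number of inspections is therefore at most
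$$m+2n\sum_I\bigl(2\,\mathrm{cap}(I)+1\bigr)\ \le\ m+6nC.$$
The labels increase by at most $2nK\le2nC$ in total.

It remains to implement the rules in time proportional to these two quantities. The tree has at most $C$ nodes. We preprocess it in linear time for constant-time lowest common ancestor queries [1]. We tabulate the functions $\mathrm{next}$ in time $O(hC)=O(nC)$, and store the counters in an array.

We keep one list of due edges. Every other edge with a finite alarm is in a bucket indexed by its lower item and its alarm. When an item is raised from $\ell$ to $\ell'$, we move its buckets $\ell+1,\dots,\ell'$ to the due list. Each marked edge is also listed at both of its items. All lists are doubly linked, so an edge can be removed in constant time. Moving or unmarking an edge is charged to the inspection that set its alarm.

Candidates for Rules 2 and 3 are kept in two further lists, which initially contain all vertices. A vertex $v$ is added to both when $v^{\rm out}$ is raised. It is added to the second when it loses its last marked edge. We take candidates only when the due list is empty, and test each in constant time.

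The total time is $O(m+nC)$. This is $O(nC)$, since $m\le n^2$ and $C\ge2^k\ge2n$. ∎

THEOREM 3.1. *Consider a parity game with $n$ vertices and $d$ priorities, and a monotone update sequence with $q$ deletions and any number of insertions. Put*
$$h=\lceil d/2\rceil,\qquad \beta=\binom{\lceil\log(n+q)\rceil+h+4}{h}.$$
*A deterministic algorithm maintains both winning sets, and a memoryless winning strategy for each player, in total time $O(n(n+q)\beta)$. It need not know $q$ in advance.*

*For fixed $d$ the time is $O(n(n+q)\log^{\lceil d/2\rceil}n)$, and for $d=o(\log n)$ it is $n^{1+o(1)}(n+q)$.*

*Proof.* Start with the least $k$ such that $2^k\ge4n$. Whenever the number of deletions since the last start exceeds $2^k-2n$, increase $k$ by one and restart CAPLIFT on the current game. Lemmas 3.5 and 3.6 show that the winning sets are correct. The marks give the defender's strategy.

If $k$ is ever increased, its final value satisfies $q>2^{k-1}-2n\ge2^{k-2}$. Thus $2^k\le8(n+q)$ in all cases. By Lemmas 3.1 and 3.7, the run with parameter $k$ takes time $O(n2^k\beta)$. These bounds sum to $O(n(n+q)\beta)$.

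It remains to maintain the attacker's strategy. Let $A$ and $A'$ be the attacker's winning sets before and after an update. At initialization take $A=\emptyset$. The old strategy still wins from $A$ and keeps the play inside $A$. The set $\Delta=A'\setminus A$ is found by recording which labels reach $\top$.

If $\Delta\ne\emptyset$, form a game on $\Delta$ and one sink whose self-loop wins for the attacker. Keep the edges within $\Delta$, redirect edges into $A$ to the sink, and discard edges that leave $A'$. No defender edge leaves $A'$, and a winning strategy of the attacker stays in $A'$. Hence every vertex of the new game has a successor, and the attacker wins everywhere in it.

Run CAPLIFT on this game without updates and with the roles of the players exchanged. The marks give the attacker a memoryless winning strategy on $\Delta$. We replace each chosen edge to the sink by a corresponding edge into $A$. A play consistent with the combined strategy either stays in $\Delta$ or enters $A$, and is won in both cases.

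Building and solving the auxiliary game takes time $O(n|\Delta|\beta)$. The sets $\Delta$ are disjoint, so these computations take $O(n^2\beta)$ in total.

Finally, $q\le n^2$ gives $\beta=O(\log^hn)$ for fixed $h$. The inequality $\binom Nh\le(eN/h)^h$ gives $\beta=n^{o(1)}$ for $h=o(\log n)$. ∎

COROLLARY 3.1. *The winning sets and winning strategies of a Büchi game can be maintained under insertions of one player's edges in total time $O(n^2\log n)$.*

A sequence can contain $\Omega(n^2)$ insertions, so this bound is optimal up to the factor $\log n$. In this setting the algorithm also runs in time $O(n\cdot m)$. Indeed, $T$ has $O(n)$ nodes when $h=1$ and $q=0$, and the label of the lower item increases between any two inspections of an edge.

## 4 Other Objectives and Updates

The following consequences use reductions that turn each update into a constant number of updates of the same game.

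**$\omega$-regular objectives.** Suppose that the vertices are colored, and that player 1 wins a play if its color sequence is accepted by a deterministic parity automaton.

COROLLARY 4.1. *For a fixed automaton with $d$ priorities, the winning sets can be maintained under a monotone update sequence with $q$ deletions in total time $O(n(n+q)\log^{\lceil d/2\rceil}n)$.*

*Proof.* Let the automaton have $r$ states. Its product with the game graph is a parity game with $rn$ vertices, in which $(v,s)$ has the same owner as $v$. An edge corresponds to $r$ edges of the product, all with the same owner. A monotone sequence therefore remains monotone, and Theorem 3.1 applies. ∎

**Stochastic games.** A stochastic game also has random vertices, at which each outgoing edge is taken with a fixed positive probability. Player 1 wins *almost surely* if some strategy wins with probability one against every strategy of player 2. Markov decision processes are the case without player-2 vertices.

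COROLLARY 4.2. *The almost-sure winning set for a Büchi objective in a stochastic game can be maintained in total time $O(n(n+q)\log n)$ under a monotone update sequence with $q$ deletions, provided that the edges leaving random vertices do not change.*

*Proof.* We use the reduction of [6], which for Büchi objectives takes the following form. A random vertex $v$ becomes a player-2 vertex, keeps its Büchi status, and has just two new successors. One is a Büchi vertex of player 2, and the other is a non-Büchi vertex of player 1. Both have edges to all former successors of $v$. Player 1 wins almost surely from an original vertex exactly when player 1 wins from it in the resulting Büchi game.

This game has at most $3n$ vertices, and the reduction leaves the players' original edges unchanged. Theorem 3.1 applies. ∎

**Vertex updates.** To *concede* a vertex is to declare that the attacker wins every play that visits it.

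COROLLARY 4.3. *For Büchi games, the $O(n(n+q)\log n)$ bound for maintaining the winning sets also holds if the update sequence may concede vertices. It may in addition add vertices to the Büchi set when the attacker is player 1, or remove them when the attacker is player 2. None of these operations counts toward $q$.*

*Proof.* For each $v$, add a non-Büchi attacker vertex $v^\circ$ and a Büchi vertex $v^\bullet$ whose only successor is $v$. Redirect every original edge into $v$ to $v^\circ$. Give $v^\circ$ one edge, to $v^\bullet$ if $v\in B$ and to $v$ otherwise. Then make all original vertices non-Büchi. Finally add a sink $s$ whose self-loop wins for the attacker.

Conceding $v$ is the insertion of $(v^\circ,s)$. Adding $v$ to $B$ is the insertion of $(v^\circ,v^\bullet)$, and removing it is the insertion of $(v^\circ,v)$. In each permitted case the new edge is at least as good for the attacker as the initial edge of $v^\circ$, so the winners are as required. All three are insertions of attacker edges in a game with $3n+1$ vertices. ∎

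## 5 Deletions in Random Order

Deletions cost more than insertions in Theorem 3.1 because they can remove the edges that justified an earlier raise in step 1(d). If deletions come in random order, enough of those edges survive for a long time.

**The model.** Consider a Büchi game and a given set $F$ of defender edges, such that every vertex has an outgoing edge outside $F$. The edges of $F$ are deleted in uniformly random order. Insertions of attacker edges may be interleaved. They may depend on the past, but not on the remaining order.

**The algorithm.** Divide the updates into phases. A phase that begins with $f\ge2$ edges of $F$ remaining ends after $\lfloor f/2\rfloor$ deletions. Deleting the last edge of $F$ starts a final phase. There are $O(\log n)$ phases.

In each phase, run CAPLIFT from scratch with the least $k$ such that $2^k\ge2n$, and with two changes.

1. In step 1(d), replace $\mathrm{cap}(I)$ by $\tau(I)=4\,\mathrm{cap}(I)+\lceil40\ln n\rceil$.
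2. When an edge with upper item $b$ is deleted, subtract its contributions from all counters $c(b,I)$ for which currently $\lambda(b)\in I$.

For the second change, each edge keeps a list of its contributions.

THEOREM 5.1. *In this model the algorithm takes total time $O(n^2\log^2n)$. With probability $1-O(1/n)$ over the deletion order, it reports the correct winning sets after every update.*

*Proof.* *Running time.* The tree has $O(n)$ nodes, depth $O(\log n)$, and total capacity $O(n\log n)$. Hence $\sum_I\tau(I)=O(n\log n)$.

The number of increments of $c(b,I)$ is at most $2\tau(I)+1$ plus the amount subtracted from it. A deletion subtracts at most two from each counter on one root-to-leaf path, so it subtracts $O(\log n)$ in total. A phase has at most $n^2$ deletions, and therefore $O(n^2\log n)$ inspections. Scanning the contribution list of a deleted edge is charged to its earlier inspections. With the implementation of Lemma 3.7, each phase takes time $O(n^2\log n)$.

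*Correctness.* Consider a raise in step 1(d), for an item $b$ and a node $I$. The label of $b$ has been in $I$ ever since the first increment of $c(b,I)$. By the second change, the counter therefore counts only edges that are still present. Each contributes at most twice, so there are more than $\tau(I)$ such edges. Fix exactly $\tau(I)$ of them. Call the raise *bad* if at most $\mathrm{cap}(I)$ of these are present at the end of the phase.

Condition on the history up to the raise. The edges of $F$ that survive the phase form a uniformly random subset, of fixed size, of those now present. This subset contains at least half of them. Edges outside $F$ always survive. The expected number of survivors among our $\tau(I)$ edges is thus at least $\tau(I)/2$.

Hoeffding's inequality [10] states that a hypergeometric variable with at most $s$ draws is below its mean by $z$ or more with probability at most $\exp(-2z^2/s)$. Since $\mathrm{cap}(I)\le\tau(I)/4$, the raise is bad with probability at most
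$$\exp(-\tau(I)/8)\le n^{-5}.$$
There is at most one such raise for each item, node and phase, which makes $O(n^2\log n)$ in all. With probability $1-O(1/n)$, none is bad.

Assume that none is bad. Lemmas 3.4 and 3.5 do not depend on the counters and still hold. To obtain Lemma 3.6 for a game $G'$ of the current phase, apply Lemma 3.3 with all weights equal to one. Only the case of step 1(d) changes. For each such raise made so far in the phase, more than $\mathrm{cap}(I)$ contributing edges are present in $G'$. If $\lambda^*(b)\le\mathrm{last}(I)$, then $\lambda^*$ places all their lower items in $I$, contradicting property 4. Thus $\lambda\le\lambda^*$ throughout, and the reported winning sets are correct. ∎
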